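\documentclass[11pt,reqno]{amsart}
\usepackage{a4,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}{Example}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{\,\frac{d\lambda}{\lambda}}

\begin{document}

\title[Sharp conformity conditions]{Sharp Conformity Conditions for Bounded Polynomially Stable Semigroups in State Feedback Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} {\small
We study the Sylvester equation $\Pi S=A\Pi+\Delta$ of state feedback regulation, where $A$ generates a bounded polynomially stable semigroup $T(t)$ on $Z$ and $S$ generates an isometric group on $W$. When $\|T(t)(-A)^{-\alpha}\|=O(1/t)$, a bounded solution is known to exist if $\Delta$ maps into $D((-A)^{\alpha+\varepsilon})$. We show that $\varepsilon=0$ is allowed if $Z$ is a Hilbert space and $W$ is a Hilbert space or an $L^d$-space, $1<d<\infty$. If $Z$ is $p$-uniformly smooth and $W$ is $q$-uniformly convex, $\varepsilon$ can be replaced by a logarithmic correction of any order greater than $1/p-1/q$. Examples show that the order $1/p-1/q$ is not enough when $p<q$. For each such semigroup on a Hilbert space, the equation is solvable for all $q$-uniformly convex exosystems and all $\Delta\in\cL(W,D((-A)^{\alpha}))$ if and only if $\|T(\cdot)(-A)^{-\alpha}\|$ lies in the Lorentz space $L^{1,r}$, $1/r=1/2-1/q$. We apply the results to the regulator equations.}

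\section{INTRODUCTION}
Consider a plant on a complex Banach space $Z$, driven by an exosystem on a complex Banach space $W$:
\begin{equation}\label{plant}
\begin{cases}
\dot z(t)=Az(t)+Bu(t)+Pw(t), & z(0)=z_0,\\
\dot w(t)=Sw(t), & w(0)=w_0,\\
e(t)=Cz(t)-Qw(t).
\end{cases}
\end{equation}
The operator $A$ generates a $C_0$-semigroup, $S$ generates an isometric $C_0$-group $T_S(t)$, and $B,C,P,Q$ are bounded. We take the state feedback regulation problem (SFRP) in the form given by Boulite, Bouslous, Maniar and Saij \cite{BBMS}. One looks for bounded operators $K,L$ such that $A+BK$ generates a bounded polynomially stable semigroup and the control $u=Kz+Lw$ makes $e(t)$ tend to $0$, at the polynomial rate of that semigroup if $z_0\in D(A)$ and $w_0\in D(S)$.

Francis \cite{Francis} reduced finite-dimensional regulation to the regulator equations
\begin{equation}\label{reg}
\Pi S=A\Pi+B\Gamma+P,\qquad C\Pi=Q .
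\end{equation}
This approach was extended to exponentially stabilizable plants by Byrnes et al.\ \cite{Byrnes} and to strongly stabilizable plants by Immonen and Pohjolainen \cite{IP}. To deduce \eqref{reg} from regulation, one has to find $\Pi\in\cL(W,Z)$ with $\Pi D(S)\subset D(A)$ and
\begin{equation}\label{syl}
\Pi S=A\Pi+\Delta\quad\text{on }D(S).
\end{equation}
Here $\Delta=BL+P$, and $A$ now stands for the closed loop generator, whose semigroup we denote by $T(t)$. If $T(t)$ is exponentially stable, \eqref{syl} is always solvable \cite{Phong}.

For polynomially stable $T(t)$, an operator $\Delta$ is called \emph{conform} in \cite{BBMS} if the improper integral
\begin{equation}\label{int}
\Pi w=\int_0^\infty T(t)\Delta T_S(-t)w\,dt
\end{equation}
converges for $w\in D(S)$ and is bounded by a multiple of $\|w\|$. Conformity is a hypothesis in all the necessity theorems of that paper. It is verified there by \cite[Proposition 4.4]{BBMS}: if $T(t)$ is bounded and $\|T(t)(-A)^{-\alpha}\|=O(1/t)$, then every $\Delta\in\cL(W,Z_{\alpha+\varepsilon})$ with $\varepsilon>0$ is conform, where $Z_\beta=D((-A)^\beta)$.

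The same margin appears in later work. Wakaiki \cite{W1} proved infinite-time $L^\infty$-admissibility of input operators with range in $Z_{\alpha+\varepsilon}$, and refined this for finite rank operators and diagonalizable generators. In \cite[Theorem 3.8]{W2} he removed the corresponding $\varepsilon$ in an admissibility estimate for certain multiplication semigroups. For diagonal exosystems on $\ell^2$, Paunonen \cite[Lemma 9]{Paunonen} solves \eqref{syl} under a condition of Hilbert--Schmidt type. Periodic responses of polynomially stable systems are studied in \cite{GMW,LR}.

This paper asks how far the $\varepsilon$ can be reduced. The answer depends on the geometry of both $Z$ and $W$. Throughout, $T(t)$ is bounded and polynomially stable. We refine the decay $1/t$ by an index $r$ and the smoothness $\alpha$ of $\Delta$ by an index $s$ (Definition \ref{cond}). If $Z$ is $p$-uniformly smooth and $W$ is $q$-uniformly convex, we prove that $\Delta$ is conform whenever
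\begin{equation}\label{index}
\frac1r+\frac1s\ \geq\ \frac1p-\frac1q
\end{equation}
(Theorem \ref{suff}). For all indices violating \eqref{index} we construct a counterexample (Theorem \ref{sharp}). For instance, let $\gamma\ge0$. The hypotheses
$$\|T(t)(-A)^{-\alpha}\|=O\big(t^{-1}(\log t)^{-\gamma}\big),\qquad \Delta\in\cL(W,Z_\alpha)$$
guarantee conformity exactly in the following cases.
\begin{center}
\begin{tabular}{l|cc}
 & $W$ Hilbert & $W$ arbitrary\\ \hline
$Z$ Hilbert & $\gamma\geq0$ & $\gamma>1/2$\\
$Z$ arbitrary & $\gamma>1/2$ & $\gamma>1$
\end{tabular}
\end{center}

When $Z$ is a Hilbert space, our lower bound applies to each individual semigroup, with no normality or basis assumption. Let $1/r=1/2-1/q$. All $\Delta\in\cL(W,Z_\alpha)$ are conform for all $q$-uniformly convex exosystems if and only if $t\|T(t)(-A)^{-\alpha}\|\in L^r((1,\infty),dt/t)$ (Theorem \ref{char}). For $2<q<\infty$ the exosystems that show this cannot be replaced by exosystems on $L^q$, since these need no correction at all (Theorem \ref{leb}).

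After some preliminaries, we prove the sufficient conditions in Section \ref{S3} and the necessary conditions in Section \ref{S4}. Section \ref{S5} returns to the SFRP and ends with two examples.

\section{Preliminaries on decay, smoothness and uniform convexity}
Let $A$ generate a bounded polynomially stable $C_0$-semigroup $T(t)$ on $Z$, and put $\kappa=\sup_{t\ge0}\|T(t)\|$. Then $i\R\subset\rho(A)$, and $\|T(t)(-A)^{-\beta}\|\to0$ for all $\beta>0$ \cite{Batkai}. By \cite[Lemma 4.2]{BBMS}, $\Delta\in\cL(W,Z)$ is conform if and only if \eqref{syl} has a bounded solution.

We write $\lesssim$ for an inequality up to a constant that depends only on the fixed data, and we set $L^r_*=L^r((1,\infty),d\lambda/\lambda)$. Fix $\alpha>0$ and define
$$m(t)=\sup_{\tau\geq t}\|T(\tau)(-A)^{-\alpha}\|,\qquad \mu(v)=|\{t>0: m(t)>v\}| .$$
The function $m$ is nonincreasing and lies between $\|T(t)(-A)^{-\alpha}\|$ and $\kappa$ times this norm. For the generator $G$ of a bounded semigroup and $\lambda\geq1$, put
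$$J_\lambda(G)=\lambda R(\lambda,G),\qquad \Psi_\lambda(G)=J_\lambda(G)(I-J_\lambda(G)).$$
These operators are uniformly bounded. We omit $G$ when $G=A$.

\begin{defn}\label{cond}
Let $r,s\in[1,\infty]$. The semigroup satisfies $(D_r)$ if $t\mapsto t\,m(t)$ belongs to $L^r_*$. A bounded operator $\Delta$ with values in $Z$ satisfies $(S_s)$ if, for some integer $n>\alpha$,
$$\lambda\mapsto\lambda^\alpha\|(I-J_\lambda)^n\Delta\|=\lambda^\alpha\|(AR(\lambda,A))^n\Delta\|\quad\text{belongs to }L^s_* .$$
\end{defn}

Both conditions can be tested at the points $2^k$, because $m$ is monotone and $I-J_{\lambda'}=(I+(\lambda-\lambda')R(\lambda',A))(I-J_\lambda)$. Hence they become weaker as the index grows. We use the moment inequality \cite[Section 6.6]{Haase}
\begin{equation}\label{moment}
\|(-A)^bz\|\lesssim\|(-A)^az\|^{\frac{c-b}{c-a}}\|(-A)^cz\|^{\frac{b-a}{c-a}},\qquad a<b<c,\quad z\in D((-A)^c).
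\end{equation}
Since $\|A^nJ_\lambda^n\|\lesssim\lambda^n$ and $\|A^{-n}(I-J_\lambda)^n\|\lesssim\lambda^{-n}$, it gives
\begin{equation}\label{bern}
\|(-A)^\beta J_\lambda^n\|\lesssim\lambda^\beta,\qquad \|(-A)^{-\beta}(I-J_\lambda)^n\|\lesssim\lambda^{-\beta},\qquad 0<\beta<n .
\end{equation}
Thus operators in $\cL(W,Z_\alpha)$ satisfy $(S_\infty)$, and operators in $\cL(W,Z_{\alpha+\varepsilon})$ satisfy $(S_1)$.

Condition $(D_r)$ says that $m$ lies in the Lorentz space $L^{1,r}(0,\infty)$. By the two usual expressions for the Lorentz quasinorm \cite[Proposition 1.4.9]{Grafakos},
\begin{equation}\label{lorentz}
(D_r)\iff v\mu(v)\in L^r\big((0,\infty),dv/v\big).
\end{equation}
Only small $v$ matter here, since $m$ is bounded and tends to $0$.

\begin{lem}\label{kernel}
Let $n>\alpha$ be an integer and $k_\lambda(t)=\min\{\lambda^{-\alpha},\lambda^\alpha m(t/2)^2\}$. Then $\|T(t)J_\lambda^{2n}\|\lesssim\lambda^\alpha k_\lambda(t)$. If $(D_r)$ holds, then $\lambda\mapsto\int_0^\infty k_\lambda(t)\,dt$ is bounded and belongs to $L^r_*$.
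\end{lem}
\begin{proof}
By \eqref{bern}, $\|T(t/2)J_\lambda^n\|\lesssim\min\{1,\lambda^\alpha m(t/2)\}$. Squaring gives the first claim. The layer cake formula gives
$$\int_0^\infty k_\lambda(t)\,dt=4\int_0^1 v\lambda^{-\alpha}\mu(v\lambda^{-\alpha})\,dv .$$
By \eqref{lorentz}, the integrand is bounded, and its $L^r_*$-norm in $\lambda$ is bounded uniformly in $v$. Minkowski's inequality completes the proof.
\end{proof}

For $2\le q<\infty$, a Banach space is \emph{$q$-uniformly convex} if, for some $c>0$ and all $x,y$,
\begin{equation}\label{convex}
\Big\|\frac{x+y}2\Big\|^q+c\,\Big\|\frac{x-y}2\Big\|^q\leq\frac{\|x\|^q+\|y\|^q}2 .
\end{equation}
This property passes to larger $q$. By convention, every space is $\infty$-uniformly convex. For $1\le p\le2$, a space is \emph{$p$-uniformly smooth} if its dual is $p'$-uniformly convex, where $1/p+1/p'=1$. For $p>1$ such a space is reflexive. Hilbert spaces have $p=q=2$. For $1<d<\infty$, the space $L^d$ has $p=\min\{d,2\}$ and $q=\max\{d,2\}$; see \cite{BCL}.

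\section{Sufficient conditions for conformity}\label{S3}
We first need a Littlewood--Paley inequality. Deriving such inequalities by telescoping \eqref{convex} is an idea of Pisier \cite{Pisier}. It was used for ergodic averages in \cite{AR} and for diffusion semigroups in \cite{HN,Xu}. We adapt it to resolvents.

\begin{lem}\label{LP}
Let $G$ generate a bounded $C_0$-semigroup $V(t)$ on a $q$-uniformly convex space $X$, $2\le q\le\infty$. Then
$$\big\|\lambda\mapsto\|V(1)\Psi_\lambda(G)x\|\,\big\|_{L^q_*}\lesssim\|x\|,\qquad x\in X.$$
\end{lem}
\begin{proof}
The case $q=\infty$ is clear. Let $q<\infty$, and write $J_\lambda,\Psi_\lambda$ for $J_\lambda(G),\Psi_\lambda(G)$ in this proof. The norm
$$|x|=\Big(\int_0^\infty e^{-t}\|V(t)x\|^q\,dt\Big)^{1/q}$$
satisfies \eqref{convex} and $\|V(1)x\|\lesssim|x|\lesssim\|x\|$. Moreover $|V(t)x|\le e^{t/2}|x|$, so that $|J_\lambda x|\le(1+1/\lambda)|x|$ for $\lambda\ge1$. The resolvent identity gives
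$$J_\lambda=\tfrac12(J_{2\lambda}+J_\lambda J_{2\lambda}),\qquad \Psi_\lambda=(I+J_\lambda)(J_{2\lambda}-J_\lambda).$$
Apply \eqref{convex} to $J_{2\lambda}x$ and $J_\lambda J_{2\lambda}x$, and put $h(\lambda)=|J_\lambda x|^q\lesssim\|x\|^q$. We obtain
$$c\,|(J_{2\lambda}-J_\lambda)x|^q\leq h(2\lambda)-h(\lambda)+O(\|x\|^q/\lambda).$$
Integrate over $[1,R]$ against $d\lambda/\lambda$. The terms in $h$ contribute at most $\int_R^{2R}h(\lambda)\,d\lambda/\lambda\lesssim\|x\|^q$. Since $\|V(1)\Psi_\lambda x\|\lesssim|(J_{2\lambda}-J_\lambda)x|$, the lemma follows.
\end{proof}

The next lemma exploits the cancellation in \eqref{int}: each frequency scale of the plant interacts essentially only with the same scale of the exosystem.

\begin{lem}\label{reduce}
Let $Z$ be $p$-uniformly smooth, assume $(D_\infty)$, and let $n>\alpha$ be an integer. For $\Delta\in\cL(W,Z)$ and $w\in W$, put
$$H_w(\lambda)=\int_0^\infty\|T(t)\Psi_\lambda^{2n}\Delta T_S(-t)\Psi_\lambda(S)w\|\,dt .$$
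If $\|H_w\|_{L^p_*}\lesssim\|w\|$ for all $w$, then \eqref{int} converges for every $w\in W$, and $\Delta$ is conform.
\end{lem}
\begin{proof}
Let $\Pi_{a,b}w=\int_a^bT(t)\Delta T_S(-t)w\,dt$ for $0\le a\le b$. Differentiation in $t$ shows that
$$J_\lambda\Pi_{a,b}-\Pi_{a,b}J_\lambda(S)=\lambda\Big[T(t)R(\lambda,A)\Delta R(\lambda,S)T_S(-t)\Big]_{t=a}^{t=b}.$$
By telescoping, every fixed polynomial $f$ therefore satisfies
\begin{equation}\label{comm}
\|f(J_\lambda)\Pi_{a,b}-\Pi_{a,b}f(J_\lambda(S))\|\lesssim\|T(a)R(\lambda,A)\|\lesssim1/\lambda .
\end{equation}
With $f(x)=x(1-x)$ this gives
\begin{equation}\label{piece}
\|\Psi_\lambda^{2n+1}\Pi_{0,b}w\|\lesssim H_w(\lambda)+\|w\|/\lambda .
\end{equation}

Let $F$ be the polynomial with $F(0)=0$, $F(1)=1$ and $F'(x)=c_n(x(1-x))^{2n+2}$. We have $\lambda\frac{d}{d\lambda}J_\lambda=\Psi_\lambda$, and $J_\lambda\to I$ strongly. This yields the Calder\'on type formula
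$$z=F(J_1)z+c_n\lim_{R\to\infty}\int_1^R\Psi_\lambda^{2n+2}z\dl,\qquad z\in Z.$$
Take $z=\Pi_{0,b}w$. Since $x^{2n}$ divides $F$, Lemma \ref{kernel} gives $\|F(J_1)\Pi_{0,b}\|\lesssim\int_0^\infty k_1<\infty$. Hence, for $z^*\in Z^*$,
$$|\langle T(1)\Pi_{0,b}w,z^*\rangle|\lesssim\|w\|\|z^*\|+\int_1^\infty\|\Psi_\lambda^{2n+1}\Pi_{0,b}w\|\,\|T(1)^*\Psi_\lambda^*z^*\|\dl .$$
The last factor has $L^{p'}_*$-norm $\lesssim\|z^*\|$. This is trivial for $p=1$. For $p>1$ it is Lemma \ref{LP} for the adjoint semigroup, which is strongly continuous by reflexivity. By \eqref{piece} and H\"older's inequality, $\sup_b\|T(1)\Pi_{0,b}\|<\infty$. As $\Pi_{0,b+1}=\Pi_{0,1}+T(1)\Pi_{0,b}T_S(-1)$, we get $\sup_b\|\Pi_{0,b}\|<\infty$.

Finally, \eqref{comm} with $\lambda=1$ gives
$$\|\Pi_{a,b}J_1(S)^{2n}\|\lesssim\int_a^\infty k_1(t)\,dt+\|T(a)R(1,A)\|\longrightarrow0\qquad(a\to\infty).$$
So $\Pi_{0,b}w$ converges as $b\to\infty$ on the dense set $D(S^{2n})$, and hence on all of $W$.
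\end{proof}

\begin{thm}\label{suff}
Let $Z$ be $p$-uniformly smooth and $W$ be $q$-uniformly convex, where $1\le p\le2\le q\le\infty$. Let the bounded semigroup $T(t)$ satisfy $(D_r)$ and let $\Delta\in\cL(W,Z)$ satisfy $(S_s)$. If $1/r+1/s\geq1/p-1/q$, then $\Delta$ is conform, and \eqref{int} converges for every $w\in W$.
\end{thm}
\begin{proof}
Increasing $r$ and $s$, we may assume that $1/r+1/s+1/q=1/p$. Take $n$ as in $(S_s)$. By Lemma \ref{kernel},
$$H_w(\lambda)\lesssim\Big(\int_0^\infty k_\lambda(t)\,dt\Big)\cdot\lambda^\alpha\|(I-J_\lambda)^n\Delta\|\cdot\|\Psi_\lambda(S)w\| .$$
The first two factors lie in $L^r_*$ and $L^s_*$. The third has $L^q_*$-norm $\lesssim\|w\|$ by Lemma \ref{LP}, because $T_S(1)$ is an isometry. Now apply H\"older's inequality and Lemma \ref{reduce}.
\end{proof}

The choice $(p,q,r,s)=(1,\infty,\infty,1)$ contains \cite[Proposition 4.4]{BBMS}. The choice $(2,2,\infty,\infty)$ removes its $\varepsilon$ on Hilbert spaces. For exosystems on Lebesgue spaces one can do better than their convexity suggests.

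\begin{thm}\label{leb}
Let $Z$ be a Hilbert space and let the bounded semigroup $T(t)$ satisfy $\|T(t)(-A)^{-\alpha}\|=O(1/t)$. Let $W$ be a Hilbert space, or $W=L^d(\Omega)$ with $\Omega$ $\sigma$-finite and $1<d<\infty$. Then every $\Delta\in\cL(W,Z_\alpha)$ is conform.
\end{thm}
\begin{proof}
By Theorem \ref{suff}, only $W=L^d$ with $d>2$ remains. We use three known facts.
\begin{itemize}
\item[(a)] Isometries of $L^d$, $d\ne2$, are weighted composition operators \cite{Lamperti}. Hence there is a $C_0$-group $V(t)$ of positive isometries of $L^{d/2}$ with $|T_S(-t)v|^2=V(t)|v|^2$.
\item[(b)] For $0\le g\in L^{(d/2)'}$, the function $g^*=\sup_{\tau>0}\tau^{-1}\int_0^\tau V(t)^*g\,dt$ satisfies $\|g^*\|\lesssim\|g\|$. This is Akcoglu's maximal ergodic theorem in continuous time; see \cite{Fendler}.
\item[(c)] The functions $w_\lambda=\Psi_\lambda(S)w$ satisfy $\|\int_1^\infty|w_\lambda|^2\,d\lambda/\lambda\|_{d/2}\lesssim\|w\|^2$. Indeed, $-S$ has a bounded $H^\infty$-calculus of every angle greater than $\pi/2$, and this is the resulting square function estimate for $z/(1+z)^2$; see \cite[Sections 10.4 and 10.7]{HNVW}.
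\end{itemize}
Write $\Delta=(-A)^{-\alpha}D$ with $D\in\cL(W,Z)$. Lemma \ref{kernel}, \eqref{bern} and the Cauchy--Schwarz inequality give
$$H_w(\lambda)^2\lesssim\int_0^\infty k_\lambda(t)\|DT_S(-t)w_\lambda\|^2\,dt .$$
With random signs $\epsilon_i$, Khintchine's inequality gives
$$\sum_i\|Dv_i\|^2=\mathbb E\Big\|D\sum_i\epsilon_iv_i\Big\|^2\lesssim\Big\|\sum_i|v_i|^2\Big\|_{d/2}.$$
This passes to integrals by Riemann sums. Thus, by (a),
$$\|H_w\|_{L^2_*}^2\lesssim\Big\|\int_1^\infty\!\!\int_0^\infty k_\lambda(t)V(t)|w_\lambda|^2\,dt\dl\Big\|_{d/2}.$$
The kernels $k_\lambda$ are nonincreasing and have uniformly bounded integrals. Therefore $\int_0^\infty k_\lambda(t)V(t)^*g\,dt\lesssim g^*$ for $g\ge0$. By duality, (b) and (c), the last norm is $\lesssim\|w\|^2$. Lemma \ref{reduce} with $p=2$ completes the proof.
\end{proof}

\section{Necessary conditions for conformity}\label{S4}
In this section $Z$ is a Hilbert space and $T(t)$ is any bounded polynomially stable semigroup on $Z$. For $j\ge0$ put
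$$M_j=\max\{\|R(i\omega,A)\|:2^j\le|\omega|\le2^{j+1}\},\qquad a_j=2^{-j\alpha}M_j .$$

\begin{defn}
An exosystem is \emph{discrete} if the eigenvectors of $S$ span a dense subspace of $W$ and the eigenvalues have no finite accumulation point.
\end{defn}

We build an exosystem whose signals excite the resonances of $A$ one after another, each on its own time scale. The signal stays small while the responses accumulate. Uniform convexity is obtained by interpolation with a Hilbert space, as for Pisier's $\theta$-Hilbertian spaces \cite{Pisier2}.

\begin{thm}\label{lower}
Let $2\le q\le\infty$ and $1/r=1/2-1/q$. If $(a_j)\notin\ell^r$, then there are a discrete exosystem on a $q$-uniformly convex space $W$ and an operator $\Delta\in\cL(W,Z_\alpha)$ for which \eqref{syl} has no bounded solution.
\end{thm}
\begin{proof}
Let $\chi$ be an even Schwartz function with $\chi(0)=1$ whose Fourier transform $\hat\chi(\nu)=\int\chi(t)e^{-i\nu t}dt$ is supported in $[-1,1]$. Put $\varphi=\chi'$. Then $\int_{-\infty}^0\varphi=1$ and $|\varphi(t)|\lesssim\min\{|t|,t^{-2}\}$. Fix $\varepsilon_0\in(0,1)$ with $4\kappa\varepsilon_0\int_0^\infty t|\varphi(-t)|\,dt\le1$, and set $\tau_j=\varepsilon_0M_j$.

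\emph{Step 1: separated resonances.} Discard the indices with $\tau_j<1$; their $a_j$ are summable. For each integer $l$, keep only the smallest remaining index $j_l$ with $2^l\le M_{j_l}<2^{l+1}$, if there is one. The other indices of level $l$ satisfy $a_j\le2\cdot2^{-(j-j_l)\alpha}a_{j_l}$, so the kept sequence is still not in $\ell^r$. Split it according to the parities of $j_l$ and $l$. We obtain an infinite set $\mathcal I$ with $(a_j)_{j\in\mathcal I}\notin\ell^r$ and
\begin{equation}\label{lac}
|j-j'|\geq2,\qquad \tau_j/\tau_{j'}\notin(1/2,2)\qquad\text{for distinct }j,j'\in\mathcal I .
\end{equation}
Partition $\mathcal I$ into finite sets $\mathcal I_1,\mathcal I_2,\dots$ with $\|(a_j)\|_{\ell^r(\mathcal I_k)}\to\infty$.

For $j\in\mathcal I$, choose $\omega_j$ with $2^j\le|\omega_j|\le2^{j+1}$ and a unit vector $y_j\in D(A)$ with $\|(i\omega_j-A)y_j\|\le2/M_j$. Then $\|Ay_j\|\lesssim2^j$ and
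\begin{equation}\label{quasi}
\|e^{-i\omega_jt}T(t)y_j-y_j\|\leq2\kappa t/M_j,\qquad t\ge0 .
\end{equation}
Averaging over $t\in[0,1]$, we get for finitely supported $(c_j)$
\begin{equation}\label{bessel}
\Big\|\sum_jc_jy_j\Big\|\le\kappa\Big(\int_0^1\Big\|\sum_jc_je^{-i\omega_jt}y_j\Big\|^2dt\Big)^{1/2}+\kappa\sum_j\frac{|c_j|}{M_j}\lesssim\|c\|_{\ell^2}.
\end{equation}
The last step uses \eqref{lac}, which gives $\sum_{j\in\mathcal I}M_j^{-2}<\infty$ and $|\int_0^1e^{i(\omega_j-\omega_{j'})t}dt|\le4\cdot2^{-(j+j')/2}$ for $j\ne j'$.

\emph{Step 2: periodic pulses.} Put
\begin{align*}
u_j&=\int_0^\infty\varphi(-t/\tau_j)e^{-i\omega_jt}T(t)y_j\,dt\\
&=\frac{\tau_j}{2\pi}\int_\R\hat\varphi(\tau_j\nu)R(i\omega_j+i\nu,A)y_j\,d\nu .
\end{align*}
To see the second equality, replace $A$ by $A-\delta$, use Fubini's theorem, and let $\delta\downarrow0$. By \eqref{quasi} and the choice of $\varepsilon_0$, we have $\|u_j-\tau_jy_j\|\le\tau_j/2$. Also $\|Au_j\|\lesssim\tau_j2^j$.

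The last integrand is continuous and compactly supported, with values in $D(A)$. Hence the Riemann sums
$$v_j=\frac{\tau_j}{\Lambda_j}\sum_{\nu\in(2\pi/\Lambda_j)\mathbb Z}\hat\varphi(\tau_j\nu)R(i\omega_j+i\nu,A)y_j$$
tend to $u_j$ in the graph norm as $\Lambda_j\to\infty$. Choose $\Lambda_j\geq2\tau_j$ constant on each $\mathcal I_k$, and so large that $\|v_j-u_j\|+\|A(v_j-u_j)\|\le\tau_j/4$. Then \eqref{moment} gives
\begin{equation}\label{big}
\|(-A)^{-\alpha}v_j\|\gtrsim\|v_j\|^{1+\alpha}\|Av_j\|^{-\alpha}\gtrsim a_j .
\end{equation}
By Poisson summation,
$$f_j(t):=\sum_{l\in\mathbb Z}\varphi\Big(\frac{t+l\Lambda_j}{\tau_j}\Big)=\frac{\tau_j}{\Lambda_j}\sum_{\nu\in(2\pi/\Lambda_j)\mathbb Z}\hat\varphi(\tau_j\nu)e^{i\nu t}.$$
Let $\Lambda$ be the common period on $\mathcal I_k$. For $|t|\le\Lambda/2$, \eqref{lac} gives
\begin{equation}\label{sup}
\sum_{j\in\mathcal I_k}|f_j(t)|\lesssim\sum_{j\in\mathcal I_k}\Big(\min\Big\{\frac{|t|}{\tau_j},\frac{\tau_j^2}{t^2}\Big\}+\frac{\tau_j^2}{\Lambda^2}\Big)\lesssim1,
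\end{equation}
uniformly in $k$. By periodicity, the left side is $\lesssim1$ on all of $\R$. In particular,
\begin{equation}\label{two}
\tau_j^{-1}\int_0^{\Lambda_j}|f_j|^2\,dt\le\|f_j\|_{L^\infty}\|\varphi\|_{L^1}\lesssim1 .
\end{equation}

\emph{Step 3: the exosystem.} Let $E_j$ be the span of the functions $e^{i(\omega_j+\nu)t}$ with $\nu\in(2\pi/\Lambda_j)\mathbb Z$ and $|\nu|\le1/\tau_j$. Let $X_2$ and $X_\infty$ be the Banach spaces of sequences $w=(w_j)_{j\in\mathcal I}$, $w_j\in E_j$, with finite norms
$$\|w\|_2^2=\sum_j\frac1{\tau_j}\int_0^{\Lambda_j}|w_j(t)|^2dt,\qquad \|w\|_\infty^2=\sup_{t\in\R}\sum_j|w_j(t)|^2 .$$
We have $\dim E_j\le\Lambda_j/(\pi\tau_j)+1\le\Lambda_j/\tau_j$. The Cauchy--Schwarz inequality for the Fourier coefficients therefore gives $\|w\|_\infty\le\|w\|_2$.

Let $W$ be the complex interpolation space $[X_2,X_\infty]_\theta$ with $\theta=1-2/q$; see \cite[Chapters 4 and 5]{BL}. For $q=2$ this means $X_2$, and for $q=\infty$ it means the closure of $X_2$ in $X_\infty$. Then $X_2\subset W\subset X_\infty$ continuously, and $X_2$ is dense in $W$.

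The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm $2^{-1/2}$ on $X_2\oplus_2X_2$ and norm at most $1$ on $X_\infty\oplus_\infty X_\infty$. By interpolation, it has norm at most $2^{-1/q}$ on $W\oplus_qW$. So $W$ is $q$-uniformly convex, with $c=1$ if $q<\infty$.

The translations $T_S(t)w=w(\cdot+t)$ form an isometric group on $X_2$ and on $X_\infty$, hence on $W$. The group is strongly continuous on $X_2$, hence on $W$. The exponentials defining $E_j$, placed in coordinate $j$, are eigenvectors with dense span. Every eigenvalue is one of the numbers $i(\omega_j+\nu)$, where $|\nu|\le1$ takes finitely many values for each $j$. Thus the exosystem is discrete. By \eqref{bessel},
$$\Delta w=(-A)^{-\alpha}\sum_{j\in\mathcal I}w_j(0)y_j$$
defines an operator in $\cL(W,Z_\alpha)$.

\emph{Step 4: there is no bounded solution.} Let $g_j\in W$ have $j$th coordinate $e^{i\omega_jt}f_j(t)$ and all other coordinates zero. By \eqref{sup} and \eqref{two}, the map $c\mapsto\sum_{j\in\mathcal I_k}c_jg_j$ is bounded from $\ell^\infty$ to $X_\infty$ and from $\ell^2$ to $X_2$, uniformly in $k$. It is therefore uniformly bounded from $\ell^q$ to $W$.

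Suppose that $\Pi\in\cL(W,Z)$ solves \eqref{syl}. If $Sw=i\omega w$, then $\Pi w=R(i\omega,A)\Delta w$. Hence $\Pi g_j=(-A)^{-\alpha}v_j$. Using \eqref{big} and random signs $\epsilon_j$, we find
$$\sum_{j\in\mathcal I_k}|c_j|^2a_j^2\lesssim\mathbb E\Big\|\Pi\sum_{j\in\mathcal I_k}\epsilon_jc_jg_j\Big\|^2\lesssim\|\Pi\|^2\|c\|_{\ell^q}^2 .$$
Taking the supremum over $\|c\|_{\ell^q}\le1$ gives $\|(a_j)\|_{\ell^r(\mathcal I_k)}\lesssim\|\Pi\|$ for all $k$. This contradicts the choice of the sets $\mathcal I_k$.
\end{proof}

To pass from the resolvent to the semigroup, we use the extension of the Borichev--Tomilov theorem \cite{BT} by Rozendaal, Seifert and Stahn \cite[Theorem 3.2]{RSS}. It concerns a bounded semigroup on a Hilbert space with $i\R\subset\rho(A)$ and $\|R(i\omega,A)\|\le M(|\omega|)$. If $M>0$ is continuous and nondecreasing, and $M(x\lambda)\ge x^\delta M(\lambda)$ for some $\delta>0$ and all $x,\lambda\ge1$, then $\|T(t)A^{-1}\|=O(1/M^{-1}(t))$.

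\begin{lem}\label{resolvent}
Let $1\le r\le\infty$. If $(a_j)\in\ell^r$, then $(D_r)$ holds.
\end{lem}
\begin{proof}
For $\lambda\geq1$ put
\begin{align*}
M(\lambda)&=c_0\sum_{j\ge0}M_j\min\{(\lambda/2^j)^{\alpha/2},(\lambda/2^j)^{3\alpha/2}\}\\
&=c_0\lambda^\alpha\sum_{j\ge0}a_j\min\{\lambda/2^j,2^j/\lambda\}^{\alpha/2},
\end{align*}
and let $M=M(1)$ on $[0,1]$. For large $c_0$, the first expression shows that the quoted theorem applies with $\delta=\alpha/2$. The second expression and Young's inequality show that $\lambda^{-\alpha}M(\lambda)\in L^r_*$.

For large $\lambda$ we thus have $\|T(M(\lambda))A^{-1}\|\lesssim1/\lambda$. Take the $n$th power, $n>\alpha$, and use \eqref{moment}. This gives $m(nM(\lambda))\le c_1\lambda^{-\alpha}$ for some $c_1$, and so $\mu(c_1\lambda^{-\alpha})\le nM(\lambda)$. Now apply \eqref{lorentz}.
\end{proof}

Together with Section \ref{S3}, these results give a characterization.

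\begin{thm}\label{char}
Let $T(t)$ be a bounded polynomially stable $C_0$-semigroup on a Hilbert space. Let $\alpha>0$, $2\le q\le\infty$ and $1/r=1/2-1/q$. The following are equivalent.
\begin{itemize}
\item[(i)] $t\|T(t)(-A)^{-\alpha}\|\in L^r((1,\infty),dt/t)$.
\item[(ii)] For every isometric $C_0$-group on a $q$-uniformly convex space $W$, every $\Delta\in\cL(W,Z_\alpha)$ is conform.
\item[(iii)] Statement \textup{(ii)} holds for discrete exosystems.
\item[(iv)] $(2^{-j\alpha}M_j)_{j\ge0}\in\ell^r$.
\end{itemize}
\end{thm}
\begin{proof}
Theorem \ref{suff} with $p=2$ and $s=\infty$ gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Theorem \ref{lower} gives (iii)$\Rightarrow$(iv). Lemma \ref{resolvent} gives (iv)$\Rightarrow$(i).
\end{proof}

\begin{cor}
Let $T(t)$ be as in Theorem \ref{char}, and suppose that $\|T(t)(-A)^{-\alpha}\|$ is not $o(1/t)$. Then for every $q>2$ there are a discrete exosystem on a $q$-uniformly convex space $W$ and an operator $\Delta\in\cL(W,Z_\alpha)$ that is not conform.
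\end{cor}
\begin{proof}
Here $r<\infty$. Since $m$ is nonincreasing, $(D_r)$ would force $t\,m(t)\to0$.
\end{proof}

The corollary applies to both examples in \cite[Section 5]{BBMS}, with $\alpha=2$ for the perturbed wave equation and $\alpha=1$ for the diagonal system.

\section{Application: the regulator equations and periodic tracking}\label{S5}
We return to \eqref{plant}. As in \cite{BBMS}, the exosystem \emph{generates admissible reference signals} if, for every bounded output operator $\tilde Q$ and every $w\in W$, the convergence $\tilde QT_S(t)w\to0$ as $t\to\infty$ implies $\tilde Qw=0$. This holds whenever all orbits of $T_S(t)$ are almost periodic, in particular for discrete exosystems. In the following result, conformity is no longer a hypothesis.

\begin{thm}\label{appl}
Let $Z$ be $p$-uniformly smooth and $W$ be $q$-uniformly convex, and let the exosystem generate admissible reference signals. Suppose that $A+BK$ generates a bounded polynomially stable semigroup satisfying $(D_r)$, that $B$ and $P$ satisfy $(S_s)$ relative to $A+BK$, and that \eqref{index} holds. Then, for bounded $L$, the control $u=Kz+Lw$ solves the SFRP if and only if $L=\Gamma-K\Pi$ for a bounded solution $(\Pi,\Gamma)$ of \eqref{reg}.
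\end{thm}
\begin{proof}
Sufficiency is \cite[Theorem 3.2 and Corollary 3.3]{BBMS}. By \cite[Theorem 4.7]{BBMS}, necessity holds for such exosystems as soon as $BL+P$ is conform for the closed loop semigroup. This operator satisfies $(S_s)$ for every bounded $L$, so it is conform by Theorem \ref{suff}.
\end{proof}

Condition \eqref{index} cannot be weakened in Theorem \ref{suff}, nor in Theorem \ref{appl} when $q<\infty$.

\begin{thm}\label{sharp}
Let $\alpha>0$, $1\le p\le2\le q\le\infty$ and $r,s\in[1,\infty]$, with $1/r+1/s<1/p-1/q$. Then there exist
\begin{itemize}
\item a bounded semigroup satisfying $(D_r)$ on a $p$-uniformly smooth space $Z$,
\item an almost periodic isometric $C_0$-group on a $q$-uniformly convex space $W$,
\item an operator $\Delta\in\cL(W,Z_\alpha)$ that satisfies $(S_s)$ and is not conform.
\end{itemize}
If $q<\infty$, the group can be taken periodic, and $\Delta$ is the disturbance operator of a SISO plant for which the SFRP is solvable although \eqref{reg} has no bounded solution.
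\end{thm}

The proof consists of the two examples below. Let $\gamma,\eta\geq0$ satisfy $\gamma+\eta=1/p-1/q>0$. In both examples we shall have, for every integer $n>\alpha$ and all $t,\lambda\ge2$,
\begin{equation}\label{logs}
m(t)\lesssim t^{-1}(\log t)^{-\gamma},\qquad \lambda^\alpha\|(I-J_\lambda)^n\Delta\|\lesssim(\log\lambda)^{-\eta}.
\end{equation}
Under the hypothesis of the theorem we can choose $\gamma>1/r$ and $\eta>1/s$. Then \eqref{logs} gives $(D_r)$ and $(S_s)$. For $j\geq1$, let $\mathbf e_j$ be the $j$th unit vector and put
$$\delta_j=j^\gamma2^{-j\alpha},\qquad b_j=j^{-\eta}2^{-j\alpha},\qquad \zeta_j=-\delta_j+i2^j .$$
Since $\delta_{j+1}/\delta_j\to2^{-\alpha}$, we have
\begin{equation}\label{geo}
\sup_{t>0}\sum_j\delta_jt\,(1+\delta_jt)e^{-\delta_jt}<\infty .
\end{equation}

\begin{exm}[\textbf{Periodic tracking with Jordan blocks, $q<\infty$}]
Let $W=\ell^q$ and $S=\operatorname{diag}(i2^j)$, so that $T_S(t)$ is $2\pi$-periodic. Let $Z=\ell^q\oplus_p\ell^p$. For $p>1$, both summands of its dual $\ell^{q'}\oplus_{p'}\ell^{p'}$ are $p'$-uniformly convex. Hence $Z$ is $p$-uniformly smooth. Define
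$$T(t)(x,y)=\big((e^{\zeta_jt}x_j)_j,\ (e^{\zeta_jt}(y_j+\delta_jt\,x_j))_j\big),\qquad \Delta w=((b_jw_j)_j,0).$$
By \eqref{geo}, $T(t)$ is a bounded $C_0$-semigroup.

On the $j$th two-dimensional block, a function $f(A)$ of the generator is triangular, with diagonal entries $f(\zeta_j)$ and off-diagonal entry $\delta_jf'(\zeta_j)$. Thus the diagonal entries of $(-A)^\alpha\Delta$ are bounded and its off-diagonal entries are summable. So $\Delta\in\cL(W,Z_\alpha)$. Summing the norms of the blocks, we get
\begin{align*}
\|T(t)(-A)^{-\alpha}\|&\lesssim\sum_jj^{-\gamma}\delta_j(1+\delta_jt)e^{-\delta_jt},\\
\|(I-J_\lambda)^n\Delta\|&\lesssim\sum_jj^{-\eta}2^{-j\alpha}\min\{1,2^j/\lambda\}^n\lesssim\lambda^{-\alpha}(\log\lambda)^{-\eta}.
\end{align*}
In the first sum, the terms with $\delta_j\ge t^{-1/2}$ contribute $O(te^{-\sqrt t})$. The others have $j\gtrsim\log t$, and \eqref{geo} applies to them. This proves \eqref{logs}.

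A solution of \eqref{syl} must satisfy
$$\Pi\mathbf e_j=R(i2^j,A)\Delta\mathbf e_j=\frac{b_j}{\delta_j}(\mathbf e_j,\mathbf e_j)=j^{-(1/p-1/q)}(\mathbf e_j,\mathbf e_j).$$
For $w=\sum_{j\le N}j^{-1/q}\mathbf e_j$, this gives
$$\frac{\|\Pi w\|}{\|w\|}\geq\Big(\sum_{j\le N}\frac1j\Big)^{1/p-1/q}\longrightarrow\infty .$$
Hence $\Delta$ is not conform.

Now take scalar input and output, with
$$Bu=(u\mathbf e_1,0),\qquad C(x,y)=x_1,\qquad P=\Delta,\qquad Qw=w_1 .$$
Since $b_1=\delta_1$, the error satisfies $\dot e=\zeta_1e+u$. Thus $u=0$ solves the SFRP, with exponential decay of the error. Suppose that $(\Pi,\Gamma)$ is a bounded solution of \eqref{reg}. Apply $C$ to the first equation and use $C\Pi=Q$. We get $2iw_1=\zeta_1w_1+\Gamma w+b_1w_1$ on $D(S)$, so $\Gamma=0$. Then $\Pi$ solves \eqref{syl}, which is impossible.
\end{exm}

\begin{exm}[\textbf{Almost periodic disturbances, $q=\infty$}]
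Let $Z=\ell^p$ and $A=\operatorname{diag}(\zeta_j)$. Let $W=AP(\R,\ell^p)$, with the supremum norm and the translation group, and let $\Delta w=(b_jw_j(0))_j$. As in Example 1, $\Delta\in\cL(W,Z_\alpha)$ and \eqref{logs} holds.

Choose a nonzero $\psi\in C_c^\infty(1,2^{\alpha/2})$ with $0\le\psi\le1$. For $j_0$ large, the functions $\psi(\delta_jt)$, $j\ge j_0$, have disjoint supports. Given $N>j_0$, take $\Lambda\in2\pi\mathbb N$ such that $(0,\Lambda)$ contains the supports with $j_0\le j\le N$. Let $w$ be the $\Lambda$-periodic function with
$$w(-t)=\sum_{j=j_0}^Ne^{-i2^jt}\psi(\delta_jt)\mathbf e_j,\qquad0\le t\le\Lambda .$$
Then $w\in D(S)$ and $\|w\|\le1$. Every coordinate of the integrand in \eqref{int} is nonnegative. Therefore
$$(\Pi w)_j\geq b_j\int_0^\infty e^{-\delta_jt}\psi(\delta_jt)\,dt=j^{-1/p}\int_0^\infty e^{-t}\psi(t)\,dt,\qquad j_0\le j\le N.$$
So $\|\Pi w\|\to\infty$ as $N\to\infty$, and $\Delta$ is not conform. This completes the proof of Theorem \ref{sharp}.
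\end{exm}

\begin{thebibliography}{99}
\bibitem{AR} J. Avigad and J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, \emph{Ergodic Theory Dynam. Systems} 35 (2015).
\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994).
\bibitem{Batkai} A. B\'atkai, K.-J. Engel, J. Pr\"uss and R. Schnaubelt, Polynomial stability of operator semigroups, \emph{Math. Nachr.} 279 (2006).
\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces}, Springer, 1976.
\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010).
\bibitem{BBMS} S. Boulite, H. Bouslous, L. Maniar and R. Saij, Sufficient and necessary conditions for the solvability of the state feedback regulation problem, arXiv:1207.3304.
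\bibitem{Byrnes} C. I. Byrnes, I. G. Lauk\'o, D. S. Gilliam and V. I. Shubov, Output regulation for linear distributed parameter systems, \emph{IEEE Trans. Automat. Control} 45 (2000).
\bibitem{Fendler} G. Fendler, Dilations of one parameter semigroups of positive contractions on $L^p$ spaces, \emph{Canad. J. Math.} 49 (1997).
\bibitem{Francis} B. A. Francis, The linear multivariable regulator problem, \emph{SIAM J. Control Optim.} 15 (1977).
\bibitem{GMW} G. P. Galdi, B. Muha and J. T. Webster, From polynomial stability to periodic well-posedness in partially dissipative systems, arXiv:2605.12892.
\bibitem{Grafakos} L. Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.
\bibitem{Haase} M. Haase, \emph{The Functional Calculus for Sectorial Operators}, Birkh\"auser, 2006.
\bibitem{HN} T. Hyt\"onen and A. Naor, Heat flow and quantitative differentiation, \emph{J. Eur. Math. Soc.} 21 (2019).
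\bibitem{HNVW} T. Hyt\"onen, J. van Neerven, M. Veraar and L. Weis, \emph{Analysis in Banach Spaces}, Vol.~II, Springer, 2017.
\bibitem{IP} E. Immonen and S. Pohjolainen, Feedback and feedforward output regulation of bounded uniformly continuous signals for infinite-dimensional systems, \emph{SIAM J. Control Optim.} 45 (2006).
\bibitem{Lamperti} J. Lamperti, On the isometries of certain function-spaces, \emph{Pacific J. Math.} 8 (1958).
\bibitem{LR} C. Laurent and I. Rivas, Periodic solutions for weakly damped systems, arXiv:2605.18321.
\bibitem{Paunonen} L. Paunonen, Robust controllers for regular linear systems with infinite-dimensional exosystems, arXiv:1604.01501.
\bibitem{Phong} V. Q. Ph\'ong, The operator equation $AX-XB=C$ with unbounded operators $A$ and $B$ and related abstract Cauchy problems, \emph{Math. Z.} 208 (1991).
\bibitem{Pisier} G. Pisier, Martingales with values in uniformly convex spaces, \emph{Israel J. Math.} 20 (1975).
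\bibitem{Pisier2} G. Pisier, Some applications of the complex interpolation method to Banach lattices, \emph{J. Analyse Math.} 35 (1979).
\bibitem{RSS} J. Rozendaal, D. Seifert and R. Stahn, Optimal rates of decay for operator semigroups on Hilbert spaces, \emph{Adv. Math.} 346 (2019); arXiv:1709.08895.
\bibitem{W1} M. Wakaiki, Semi-uniform input-to-state stability of infinite-dimensional systems, arXiv:2106.10933.
\bibitem{W2} M. Wakaiki, Decay of operator semigroups, infinite-time admissibility, and related resolvent estimates, arXiv:2212.00315.
\bibitem{Xu} Q. Xu, Vector-valued Littlewood--Paley--Stein theory for semigroups II, arXiv:1803.05107.
\end{thebibliography}

\end{document}
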